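\documentclass[twocolumn,aps,prx]{revtex4-1}
\usepackage{amsmath,amssymb}

\begin{document}

\title{An Elementary Proof of the Capacity Formula for General Perceptual Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The responses of a neural population to all views of one object form a
perceptual manifold, and a linear readout recognizes objects invariantly when
it separates these manifolds. Chung, Lee and Sompolinsky used the replica
method to compute how many random manifolds per neuron can be separated with a
given margin. The known rigorous routes to their formula pass through Gaussian
comparison inequalities or integral geometry. Here we prove it, for every
compact shape and every nonnegative margin, with neither tool. We add neurons
one at a time and show that the effect of each is given exactly by a
one-dimensional integral. The resulting recursion telescopes, and the law of
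large numbers then gives both sides of the transition at once. The same
argument determines the finite-size width of the transition and covers mixtures
of geometries and sparse labels.
\end{abstract}

\maketitle

\section{Introduction}

An object keeps its identity when its position, size or illumination changes,
but the neural activity it evokes does not stay fixed. In a population of $N$
neurons, each object is therefore represented by a whole subset of
$\mathbb{R}^N$, its perceptual manifold. A natural measure of such a
representation is the number $P$ of randomly labeled manifolds that a single
hyperplane can classify.

For isolated points this number was found by Cover at zero margin \cite{cover}
and by Gardner at positive margin \cite{gardner}. Gardner's replica calculation
was later justified by Shcherbina and Tirozzi \cite{st}. Chung, Lee and
Sompolinsky extended the calculation to segments and balls \cite{cls16} and
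then to arbitrary compact manifolds \cite{cls}. Their main result is that the
critical value of $N/P$ equals the mean squared distance from a Gaussian vector
to a convex set determined by one manifold. Their derivation uses replicas and
the replica symmetric ansatz. Cavity derivations \cite{mezard,clark} avoid
replicas but are also not rigorous.

Two rigorous routes are available. The shortest one known to us is Stojnic's
proof of Gardner's formula \cite{stojnic}, now part of the convex Gaussian
min-max framework \cite{toh}. It is written for points, but it adapts to
manifolds. It applies Gordon's comparison inequality \cite{gordon} once for
each side of the transition, with a minimax exchange in between. Most of the
work lies in that inequality, whose standard proof needs discretization,
smoothing and an interpolation between two Gaussian processes. The second
route, at zero margin, is the phase transition for random cones \cite{almt}. It
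rests on the conic kinematic and Steiner formulas and on the concentration of
intrinsic volumes. Recent work on neural manifolds defines capacity through a
critical number of dimensions \cite{chou,slatton}, and Ref.~\cite{slatton}
invokes this phase transition to locate that number.

Is any of this machinery needed? In this paper we prove the formula from the
rotation invariance of the Gaussian distribution, elementary convexity and the
law of large numbers. The results are organized as follows:
\begin{itemize}
\item We define an energy $E_n$ that measures how far the first $n$ neurons are
from separating the manifolds. The number $\nu$ of positive energies
determines the probability of separation to within one neuron
(Sec.~\ref{sec:model}).
\item We obtain an exact recursion in $n$. It gives the distribution of $\nu$
and hence the capacity (Sec.~\ref{sec:capacity}). The whole proof consists of
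Sec.~\ref{sec:model}, Sec.~\ref{sec:capacity} and Appendix~\ref{app}.
\item We show that $\nu$ is distributed as a sum of independent integers, one
per manifold. The transition therefore has a Gaussian profile and exponentially
small tails (Secs.~\ref{sec:finite} and \ref{sec:examples}).
\item We deduce the formulas of Ref.~\cite{cls} for mixtures of geometries and
for sparse labels from the same recursion (Sec.~\ref{sec:sparse}).
\end{itemize}

Several ingredients have precedents. Adding one variable at a time is the idea
of the cavity method \cite{mezard}. Averaging along a stationary process, using
only the joint law of its value and slope, is Rice's method \cite{rice}. It is
used in a similar way for planar random convex hulls in Ref.~\cite{rmc}. The
distribution of $\nu$ is also familiar from integral geometry. At zero margin,
the generating function in Eq.~\eqref{eq:gf} below is the one that McCoy and
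Tropp found for conic intrinsic volumes \cite[Prop.~4.6]{mt}. For smooth sets
that need not be cones, Taylor's Gaussian kinematic formula gives closely
related exact expressions \cite{taylor}. None of these results is used here.
Our contribution is the direct derivation.

\section{Model of Manifolds\label{sec:model}}

\textbf{Random manifolds:} We use the statistical model of Ref.~\cite{cls}. The
shape of the manifolds is a nonempty compact set
$\mathcal{S}\subset\mathbb{R}^{D+1}$ that lies in an affine subspace away from
the origin. Thus there is a vector $\vec C$ with $\vec S\cdot\vec C=1$ for all
$\vec S\in\mathcal{S}$. For $\mu=1,\dots,P$, the manifold $M^\mu$ consists of
the points
\begin{equation}
\mathbf{x}^\mu(\vec S)=\sum_{i=1}^{D+1}S_i\mathbf{u}_i^\mu,
\qquad \vec S\in\mathcal{S}.
\end{equation}
The components of the vectors $\mathbf{u}_i^\mu\in\mathbb{R}^N$ are independent
$\mathcal{N}(0,1/N)$ variables. The labels $y^\mu=\pm1$ are independent of
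these vectors and are otherwise arbitrary. Fix a margin $\kappa\ge0$. The
manifolds are \emph{separable} if some $\mathbf{w}$ with $\|\mathbf{w}\|^2=N$
satisfies
\begin{equation}
y^\mu\,\mathbf{w}\cdot\mathbf{x}^\mu\ge\kappa\label{eq:sep}
\end{equation}
for all $\mu$ and all $\mathbf{x}^\mu\in M^\mu$. We write $p(P,N)$ for the
probability of this event, $\langle\cdot\rangle$ for expectation, and
$[x]_+=\max(x,0)$.

\textbf{Grouping by neurons:} For each neuron $j$, collect the numbers
$\sqrt N\,y^\mu(\mathbf{u}_i^\mu)_j$ into a vector
$\xi_j\in\mathbb{R}^{P(D+1)}$. These vectors are independent and standard
Gaussian, and we extend them to an infinite such sequence. For a weight vector
of any length, put $G\mathbf{w}=\sum_jw_j\xi_j$. For
$v=(\vec V^1,\dots,\vec V^P)\in\mathbb{R}^{P(D+1)}$, put
\begin{equation}
g(v)=\min_\mu g_{\mathcal S}(\vec V^\mu),\qquad
g_{\mathcal S}(\vec V)=\min_{\vec S\in\mathcal S}\vec V\cdot\vec S .
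\end{equation}
Separability means that there is a \emph{solution}: a nonzero
$\mathbf{w}\in\mathbb{R}^N$ with $g(G\mathbf{w})\ge\kappa\|\mathbf{w}\|$.

The function $g$ is continuous, concave and positively homogeneous. With
$c=(\vec C,\dots,\vec C)$, it obeys
\begin{equation}
g(v+xc)=g(v)+x,\qquad x\in\mathbb{R}.\label{eq:shift}
\end{equation}
Equations \eqref{eq:bounds} and \eqref{eq:rec} below use only these properties
of $g$.

\textbf{Energies:} Call a pair $(\mathbf{w},v)$ \emph{admissible} if
$g(v)\ge\kappa\|\mathbf{w}\|$. Since $\kappa\ge0$, the admissible pairs form a
convex cone. This cone contains $(\mathbf{w},\kappa\|\mathbf{w}\|c)$ for every
$\mathbf{w}$. For $n\ge1$ define
\begin{equation}
E_n=\inf_{\substack{(\mathbf{w},v)\text{ admissible}\\
\mathbf{w}\in\mathbb{R}^n,\ w_1=1}}\|G\mathbf{w}-v\|^2 .\label{eq:E}
\end{equation}
Fixing $w_1=1$ excludes the zero vector and keeps the problem convex. A new
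neuron may be given weight zero, so $E_1\ge E_2\ge\dots\ge0$. Let
$\nu\in\{0,1,\dots,\infty\}$ be the number of positive terms in this sequence.
Then $E_n=0$ exactly when $\nu<n$.

\textbf{Bounds on the probability of separation:} For all $P$ and $N$,
\begin{equation}
\Pr(\nu<N)\le p(P,N)\le\Pr(\nu\le N).\label{eq:bounds}
\end{equation}

For the lower bound, suppose that $E_N=0$. Divide each pair of a minimizing
sequence by $\|\mathbf{w}\|\ge1$. This gives unit vectors $\mathbf{w}$ and
fields $v$ with $g(v)\ge\kappa$ and $G\mathbf{w}-v\to0$. Any limit point of
these unit vectors is a solution.

For the upper bound, let $W$ be the compact set of unit solutions in
$\mathbb{R}^{N+1}$. Put
$\phi(\mathbf{a})=\max_{\mathbf{w}\in W}\mathbf{a}\cdot\mathbf{w}$, with
$\phi=-\infty$ if $W$ is empty. If $\phi(\mathbf{a})=0$, any step in the
direction of a maximizer makes $\phi$ positive. The zeros of $\phi$ therefore
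lie on the boundary of the convex set $\{\phi\le0\}$, which has Lebesgue
measure zero. By rotation invariance and scaling, $\Pr(\phi(\mathbf{a})=0)$ is
the same for all $\mathbf{a}\ne0$, so by Fubini's theorem it vanishes.

Now the neurons $2,\dots,N+1$ alone provide a solution with probability
$p(P,N)$. On this event $\phi(1,0,\dots,0)$ is nonnegative, and hence almost
surely positive. So there is a solution with $w_1>0$, and rescaling it gives
$E_{N+1}=0$. This proves Eq.~\eqref{eq:bounds}.

\section{Exact Theory}

\subsection{Manifold separation capacity\label{sec:capacity}}

For $\vec T\in\mathbb{R}^{D+1}$ let
\begin{equation}
F(\vec T)=\min_{\vec V}\left\{\|\vec V-\vec T\|^2\;\middle|\;
g_{\mathcal S}(\vec V)\ge\kappa\right\}.\label{eq:F}
\end{equation}
This function is at most $\|\vec T-\kappa\vec C\|^2$ and is positive on an open
half-space. Hence $0<\langle F(\vec T)\rangle<\infty$ for a standard Gaussian
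$\vec T$. The main result of Ref.~\cite{cls} is the following.

\medskip
\noindent\textbf{Theorem.} \emph{Fix $\mathcal S$ and $\kappa\ge0$, and define}
\begin{equation}
\alpha_{\mathrm M}^{-1}(\kappa)=\langle F(\vec T)\rangle .\label{eq:cap}
\end{equation}
\emph{Let $P,N\to\infty$ with $P/N\to\alpha$. Then $p(P,N)\to1$ if
$\alpha<\alpha_{\mathrm M}(\kappa)$, and $p(P,N)\to0$ if
$\alpha>\alpha_{\mathrm M}(\kappa)$.}
\medskip

\textbf{The first neuron:} For $n=1$ there is no weight to optimize, and
Eq.~\eqref{eq:E} splits over the manifolds. Writing
$\xi_1=(\vec T^1,\dots,\vec T^P)$, we have
\begin{equation}
E_1=\sum_{\mu=1}^PF(\vec T^\mu).\label{eq:E1}
\end{equation}
By the law of large numbers, $E_1/P\to\langle F\rangle$ in probability.

\textbf{Each further neuron:} Fix $s>0$ and put
$A_n=\langle e^{-sE_n/2}\,\mathbf{1}_{E_n>0}\rangle$. In Appendix~\ref{app} we
integrate along the weight of neuron $n+1$ and find
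\begin{equation}
\langle e^{-sE_{n+1}/2}\rangle-\langle e^{-sE_n/2}\rangle
=\left(\sqrt{1+s}-1\right)A_n .\label{eq:rec}
\end{equation}
To first order in $s$ this reads
$\langle E_n\rangle-\langle E_{n+1}\rangle=\Pr(E_n>0)$, which explains the
theorem. Each manifold brings an energy $\langle F\rangle$ on average, and each
neuron removes one unit on average until none is left.

\textbf{Summing over neurons:} Put $z=(1+s)^{-1/2}$. Since
$\langle e^{-sE_n/2}\rangle=A_n+\Pr(\nu<n)$, multiplying Eq.~\eqref{eq:rec} by
$z^n$ gives
\begin{equation}
z^n\Pr(\nu=n)=z^{n-1}A_n-z^nA_{n+1}.
\end{equation}
The sum over $n\ge1$ telescopes to $A_1$, because $z<1$ and $A_n\le1$. Adding
$\Pr(\nu=0)$, we obtain
\begin{equation}
\left\langle(1+s)^{-\nu/2}\right\rangle=\left\langle e^{-sE_1/2}\right\rangle .
\label{eq:gf}
\end{equation}
Letting $s\to0$ shows that $\nu$ is almost surely finite.

\textbf{Thermodynamic limit:} Suppose that $E_1/P$ converges in probability to
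a constant $a$. For $k=1,2$ take $s=e^{2k/P}-1$, so that $Ps/2\to k$. By
Eq.~\eqref{eq:gf} and bounded convergence,
$\langle e^{-k\nu/P}\rangle\to e^{-ka}$. Thus the mean of $e^{-\nu/P}$ tends to
$e^{-a}$ and its variance tends to zero, so $\nu/P\to a$ in probability.
Equation \eqref{eq:bounds} now gives
\begin{equation}
p(P,N)\to\begin{cases}1,&\alpha a<1,\\0,&\alpha a>1.\end{cases}
\label{eq:limit}
\end{equation}
With $a=\langle F\rangle$, this is the theorem.\hfill$\square$

\subsection{Anchor points}

Reference \cite{cls} also writes the capacity in terms of anchor points. This
is a deterministic reformulation of Eq.~\eqref{eq:F}, and we verify it for
completeness. Let $\tilde S$ maximize $(\kappa-\vec T\cdot\vec S)/\|\vec S\|$
over $\mathrm{conv}(\mathcal S)$, a compact set that excludes the origin. Put
\begin{equation}
\lambda=\frac{[\kappa-\vec T\cdot\tilde S]_+}{\|\tilde S\|^2},\qquad
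\vec V=\vec T+\lambda\tilde S .
\end{equation}
If $\lambda=0$, then $g_{\mathcal S}(\vec T)\ge\kappa$ and $F(\vec T)=0$. If
$\lambda>0$, the maximized function has gradient $-\vec V/\|\tilde S\|$ at
$\tilde S$. Hence $\vec V\cdot\vec S\ge\vec V\cdot\tilde S=\kappa$ for all
$\vec S\in\mathcal S$, and $\vec V$ is feasible in Eq.~\eqref{eq:F}. It is also
the point nearest to $\vec T$ in the half-space
$\{\vec U\mid\vec U\cdot\tilde S\ge\kappa\}$, which contains every feasible
point. In both cases $F(\vec T)=\|\lambda\tilde S\|^2$, and so
\begin{equation}
\alpha_{\mathrm M}^{-1}(\kappa)=\left\langle
\frac{[\kappa-\vec T\cdot\tilde S(\vec T)]_+^2}{\|\tilde S(\vec T)\|^2}
\right\rangle .
\end{equation}

\subsection{Finite-size behavior\label{sec:finite}}

By Eq.~\eqref{eq:E1}, the right side of Eq.~\eqref{eq:gf} is the $P$-th power
of its value for one manifold. Therefore $\nu$ has the distribution of
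\begin{equation}
\nu_1+\dots+\nu_P,\label{eq:sum}
\end{equation}
where the $\nu_\mu$ are independent copies of the variable $\nu$ for $P=1$.

A chi-square variable with $k$ degrees of freedom satisfies
$\langle e^{-s\chi_k^2/2}\rangle=(1+s)^{-k/2}$, with $\chi_0^2=0$. So
Eq.~\eqref{eq:gf} says that the law of $F(\vec T)$ is a mixture of chi-square
laws, with the uniquely determined weights $\Pr(\nu_1=k)$. Comparing moments
gives
\begin{equation}
\langle\nu_1\rangle=\langle F\rangle,\qquad
\sigma^2\equiv\mathrm{Var}\,\nu_1=\mathrm{Var}\,F-2\langle F\rangle .
\end{equation}
Here $\sigma>0$, since $\Pr(\nu_1=0)=\Pr(F=0)$ lies strictly between $0$ and
$1$. If $(N-P\langle F\rangle)/(\sigma\sqrt P)\to x$, then
Eq.~\eqref{eq:bounds} and the central limit theorem give
\begin{equation}
p(P,N)\to\int_{-\infty}^x\frac{dt}{\sqrt{2\pi}}\,e^{-t^2/2}.
\end{equation}
For cones, Gaussian profiles of this kind were established in Ref.~\cite{gnp}.

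Jensen's inequality gives
$\langle e^{\eta\nu_1}\rangle\le\langle e^{\eta F}\rangle<\infty$ for
$0<\eta<1/2$. Chernoff's bound for the sum \eqref{eq:sum} then shows that both
limits in the theorem are approached exponentially fast in $N$.

\section{Examples\label{sec:examples}}

\subsection{Points}

For $D=0$ and $\mathcal S=\{1\}$ we have $F(T)=[\kappa-T]_+^2$, and
Eq.~\eqref{eq:cap} is Gardner's formula. At $\kappa=0$ the law of $F$ is an
equal mixture of $\chi_0^2$ and $\chi_1^2$, so $\nu$ counts the heads in $P$
tosses of a fair coin. Cover's exact value of $p(P,N)$ is the probability of
fewer than $N$ heads in $P-1$ tosses \cite{cover}. It lies between the two
bounds in Eq.~\eqref{eq:bounds}, as it must.

\subsection{Line segments}

Let $\mathcal S=[-R,R]\times\{1\}$, $\kappa=0$ and $\beta=\arctan R$. The plane
of $\vec T$ splits into four sectors. On one, of angle $\pi-2\beta$, we have
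$F=0$. On the opposite one, of angle $2\beta$, we have $F=\|\vec T\|^2$. The
other two are quadrants, on which $F$ is the square of one coordinate. Thus
$\nu_1$ takes the values $0,1,2$ with probabilities
$\frac12-\frac\beta\pi$, $\frac12$ and $\frac\beta\pi$. Its mean,
$\frac12+\frac2\pi\arctan R$, is the inverse capacity found in
Ref.~\cite{cls16}.

\section{Mixtures and Sparse Labels\label{sec:sparse}}

Equation \eqref{eq:limit} holds for any $g$ with the properties listed in
Sec.~\ref{sec:model}. To treat a variant of the model, it is therefore enough
to identify $g$ and find the limit of $E_1/P$.

\subsection{Mixtures of geometries}

Suppose that the manifolds have finitely many shapes $\mathcal S_l$, possibly
of different dimensions, with limiting proportions $f_l$. Define $g$ and $c$
block by block, using the shape of each manifold. Then Eq.~\eqref{eq:E1} holds
with the corresponding $F$ in each term. The law of large numbers gives the
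inverse capacity $\sum_lf_l\alpha_l^{-1}$, where $\alpha_l$ is the capacity for
the shape $\mathcal S_l$.

\subsection{Sparse labels}

Fix labels for which the fraction of positive manifolds tends to $f\in(0,1)$.
Replace Eq.~\eqref{eq:sep} by
$y^\mu(\mathbf{w}\cdot\mathbf{x}^\mu-b)\ge\kappa$, where the bias $b$ is free.
The inequalities $g_{\mathcal S}(\vec V^\mu)\ge\kappa+y^\mu b$ hold for some
common $b$ exactly when $g(v)\ge\kappa$, where now
\begin{equation}
g(v)=\frac12\min_{y^\mu=1}g_{\mathcal S}(\vec V^\mu)
+\frac12\min_{y^\mu=-1}g_{\mathcal S}(\vec V^\mu).
\end{equation}
This function is continuous, concave and positively homogeneous, and it obeys
Eq.~\eqref{eq:shift}.

Write $F_x$ for Eq.~\eqref{eq:F} with any real $x$ in place of $\kappa$. Then
$E_1/P=\inf_bB_P(b)$, where
\begin{equation}
B_P(b)=\frac1P\sum_{\mu=1}^PF_{\kappa+y^\mu b}(\vec T^\mu).
\end{equation}
Each $B_P$ is convex, as a partial minimum of a convex problem. For each $b$ it
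converges in probability to
$B(b)=f\langle F_{\kappa+b}\rangle+(1-f)\langle F_{\kappa-b}\rangle$.

For any $\vec S\in\mathcal S$ we have
$F_x(\vec T)\ge[x-\vec T\cdot\vec S]_+^2/\|\vec S\|^2$. Hence $B(b)\to\infty$
as $|b|\to\infty$, and we can choose $L$ with $B(\pm L)>B(0)$. Every
subsequence has a further subsequence along which, almost surely, $B_P\to B$ at
all rational $b$. Finite convex functions that converge on a dense subset of
$\mathbb{R}$ converge uniformly on compact intervals
\cite[Thm.~10.8]{rock}. Along this subsequence the minima are thus eventually
attained in $[-L,L]$, and they converge to $\min B$. So $E_1/P\to\min B$ in
probability, and
\begin{equation}
\alpha_{\mathrm M}^{-1}(\kappa,f)=\min_b\left[f\langle F_{\kappa+b}\rangle
+(1-f)\langle F_{\kappa-b}\rangle\right].
\end{equation}
This is the sparse-label formula of Ref.~\cite{cls}.

\section{Summary and Discussion}

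\textbf{Summary:} The function $F$ in the capacity formula is the energy that
one manifold contributes when the readout has a single neuron. Every later
neuron acts on the energy by the same rule, whatever the geometry. The shape of
the manifolds therefore enters only through the initial condition,
Eq.~\eqref{eq:E1}. Because the rule is an equality, one calculation covers both
sides of the transition, with no error terms and no smoothness assumption on
$\mathcal S$.

\textbf{Scope:} The proof uses two assumptions of Ref.~\cite{cls} in an
essential way. The margin is nonnegative, which makes the admissible cone
convex. The embedding is Gaussian, which allows two neurons to be rotated into
each other. The descriptions of capacity by an effective radius and dimension
in Ref.~\cite{cls} are approximations to Eq.~\eqref{eq:cap}, and we make no
claim about their accuracy.

\appendix

\section{Adding One Neuron\label{app}}

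Here we prove Eq.~\eqref{eq:rec}. Fix $n\ge1$. For $t\in\mathbb{R}$, let $q(t)$
be the infimum that defines $E_{n+1}$, taken under the additional constraint
$w_{n+1}=t$. Then
\begin{equation}
q(0)=E_n,\qquad\inf_tq(t)=E_{n+1}.
\end{equation}
The function $q$ is finite and nonnegative. It is convex, because it is a
partial infimum of a convex function over a convex set.

\textbf{Slope at zero weight:} Fix $\xi_1,\dots,\xi_n$ and take a minimizing
sequence of pairs $(\mathbf{w},v)$ for $E_n$. The residuals $G\mathbf{w}-v$ are
bounded, so along a subsequence they converge to a vector $r$ with
$\|r\|^2=E_n$.

Since $\|\mathbf{w}\|\ge1$, we have
$\|(\mathbf{w},t)\|\le\|\mathbf{w}\|+t^2$. By Eq.~\eqref{eq:shift}, the pair
$\big((\mathbf{w},t),\,v+\kappa t^2c\big)$ is therefore admissible. Passing to
the limit,
\begin{equation}
q(t)\le\|r+t\,\xi_{n+1}-\kappa t^2c\|^2,
\end{equation}
with equality at $t=0$. This bound and convexity squeeze the one-sided
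derivatives:
\[
2r\cdot\xi_{n+1}\le q'(0^-)\le q'(0^+)\le2r\cdot\xi_{n+1}.
\]
So $q'(0)$ exists for every realization and equals $2r\cdot\xi_{n+1}$. The
vector $r$ was chosen without reference to $\xi_{n+1}$. Given
$\xi_1,\dots,\xi_n$, the slope is thus a centered Gaussian variable of variance
$4E_n$. In distribution,
\begin{equation}
\big(q(0),\,q'(0)\big)\overset{d}{=}\big(E_n,\,2\sqrt{E_n}\,Z\big),
\label{eq:zero}
\end{equation}
where $Z\sim\mathcal N(0,1)$ is independent of $E_n$.

\textbf{Slope at any weight:} Let $h(\theta)$ be the same infimum with the
constraint $(w_1,w_{n+1})=(\cos\theta,\sin\theta)$ in place of $(1,t)$. The
admissible pairs form a cone, so
\begin{equation}
q(t)=(1+t^2)\,h(\arctan t).\label{eq:qh}
\end{equation}
In particular, $h(0)=q(0)$ and $h'(0)=q'(0)$.

Rotating $(w_1,w_{n+1})$ and $(\xi_1,\xi_{n+1})$ through the same angle
preserves $\|\mathbf{w}\|$ and $G\mathbf{w}$. A shift of $\theta$ therefore
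amounts to a rotation of $(\xi_1,\xi_{n+1})$, which leaves their law unchanged.
It follows that $h$ is differentiable everywhere, and that
$(h(\theta),h'(\theta))$ has the law \eqref{eq:zero} for every $\theta$.
Differentiating Eq.~\eqref{eq:qh} gives $q'=2th+h'$. Hence, for each $t$,
\begin{equation}
\big(q(t),\,\tfrac12q'(t)\big)\overset{d}{=}
\big((1+t^2)E_n,\;tE_n+\sqrt{E_n}\,Z\big).\label{eq:any}
\end{equation}

\textbf{Integration along the weight:} As $t$ moves away from $0$, the convex
function $q$ decreases on at most one side. It does so until it reaches its
infimum, possibly at infinity, and never afterwards. The fundamental theorem of
calculus gives
\begin{multline}
e^{-sE_{n+1}/2}-e^{-sE_n/2}\\
=\frac s2\int_{-\infty}^\infty
\left[-\mathrm{sign}(t)\,q'(t)\right]_+e^{-sq(t)/2}\,dt .
\end{multline}
The integrand is nonnegative, so we may average under the integral using
Eq.~\eqref{eq:any}. By the symmetry of $Z$, the two half-lines contribute
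equally, and the average is
\begin{equation}
2s\left\langle\int_0^\infty\!\sqrt{E_n}\left[Z-t\sqrt{E_n}\right]_+
e^{-s(1+t^2)E_n/2}\,dt\right\rangle .
\end{equation}
The integral vanishes when $E_n=0$. When $E_n>0$, substitute
$x=t\sqrt{sE_n}$. The average then factors into $A_n$ times
\begin{equation}
\sqrt{\frac2\pi}\int_{-\infty}^\infty\!dZ\int_0^\infty\!dx\,
\left[\sqrt s\,Z-x\right]_+e^{-(Z^2+x^2)/2}.
\end{equation}
In polar coordinates the radial integral is
$\int_0^\infty\rho^2e^{-\rho^2/2}d\rho=\sqrt{\pi/2}$, which cancels the
prefactor. What remains is
\begin{equation}
\int_0^{\arctan\sqrt s}\!\left(\sqrt s\cos\varphi-\sin\varphi\right)d\varphi
=\sqrt{1+s}-1 .
\end{equation}
This proves Eq.~\eqref{eq:rec}.\hfill$\square$

\end{document}
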